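\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Graph-norm stabilization of infinite-dimensional systems by event-triggered control: a dwell time without compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that every exponentially stabilizable linear system on a Hilbert space with a bounded input operator can be stabilized by an event-triggered zero-order-hold controller with a uniform dwell time. No compactness is assumed. Initial states lie in the domain of the generator, and the decay is exponential in the graph norm. The converse holds as well, and the best decay rates of the two kinds of control coincide. The same controller stabilizes semilinear systems semiglobally, provided that the nonlinearity and the feedback are Lipschitz on bounded sets and $C^1$ near the origin, and that the continuous-time loop is uniformly globally asymptotically stable and locally exponentially stable. Dependence of the update times on the state is essential: a vibrating string can be stabilized in this sense with any prescribed dwell time, but on no schedule fixed in advance, however fast.
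\end{abstract}

\section{Introduction}

A digital controller holds its output constant between updates, and it needs a \emph{dwell time}, that is, a positive lower bound for the time between two updates. For nonlinear ODEs, Tabuada \cite{Tab07} showed that an input-to-state stabilizing feedback satisfying suitable Lipschitz conditions has an event-triggered (ET) implementation with a dwell time on each compact set of initial states.

The general results of this kind for evolution equations assume that the feedback is compact. Under this assumption, periodic sampling was treated by Logemann, Rebarber and Townley \cite{LRT03}, and ET control by Wakaiki and Sano \cite{WaS20}. Katz and Mironchenko \cite{KaM25} allowed a globally Lipschitz input nonlinearity with a small sector bound, using the switching-based trigger of \cite{SeF16}. Their paper is our starting point. It identifies compactness as the limit of the ET method and explains why this limit is severe: by Gibson's theorem \cite{Gib80} and related results, compact feedback cannot exponentially stabilize systems such as the wave or the Schr\"odinger equation.

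Without compactness, stability has been proved, but a dwell time has been missing. Following work on the wave equation \cite{KBT22}, Baudouin and Ervedoza \cite{BaE25} proved exponential stability of ET loops with a skew-adjoint generator $A$ and initial states in $\operatorname{dom}(A)$. Their lower bound for the inter-event times depends on the initial state and tends to zero as time grows \cite[Remark 6]{BaE25}. Baloul et al.\ \cite{BBE26} treat general generators and observers. They obtain a dwell time when the sampled part of the dynamics has a bounded generator. They also exhibit a loop for which no triggering rule gives both bounded trajectories and a dwell time independent of the data \cite[Theorems 1.6 and 1.7]{BBE26}. For prescribed update times, stabilizability by held or impulsive controls is characterized in \cite{LWY22,YaY21}, by conditions that depend on these times. This leaves a basic question: which stabilizable systems can be stabilized with a dwell time?

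\smallskip
\textbf{Contribution.}
For linear systems on Hilbert spaces with bounded input operators, the answer is \emph{all of them}, if the state is measured in the graph norm of $A$.

In Section~\ref{sec:ET} we add a small correction involving $Ax$ to a given feedback and sample the result by a switching-based trigger. For globally Lipschitz control-affine systems with a quadratic incremental Lyapunov function, this gives global exponential stability in the graph norm, with one dwell time for all states in $\operatorname{dom}(A)$ (Theorem~\ref{thm:global}). All stabilizable linear systems are covered, also in the presence of an input nonlinearity with a small sector bound. Theorem~\ref{thm:semi} is a counterpart of Tabuada's theorem. It assumes that the nonlinearity and the feedback are Lipschitz on bounded sets and $C^1$ near the origin, and that the continuous-time loop is uniformly globally asymptotically stable and locally exponentially stable. It yields a stabilizing ET controller with a dwell time for each ball of $\operatorname{dom}(A)$.

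In Section~\ref{sec:linear} we prove the converse for linear systems, with equality of the best decay rates. In Section~\ref{sec:ex} we treat the cubic wave equation, and we use the string to show that the form of these results is forced. For the string, no fixed schedule works, no bounded feedback works, and $\operatorname{dom}(A)$ is exactly the set of states that can be steered to zero by exponentially decaying inputs with a dwell time. For finite-dimensional linear systems, event-triggering can improve performance \cite{AsB02}. In infinite dimensions it can decide whether stabilization is possible.

The idea is that an update of $u$ acts as an impulse on $\dot x$. We let the trigger wait until this impulse lowers a Lyapunov function of $\dot x$ by a definite amount, which then compensates for the growth during the next waiting period. The relative threshold comes from \cite{Tab07} and the waiting period from \cite{SeF16,KaM25}. Growth bounds for $\dot x$ were used in \cite{BaE25} to exclude Zeno behavior. The correction is a damping term in the spirit of \cite{JuQ78}, applied to the differentiated equation, and we pass from integral to pointwise decay by Datko's argument \cite{Dat70}.

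The controller has to monitor $x(t)$ and $Ax(t)$. Boundary inputs, output feedback and delays are not treated.

\smallskip
\textbf{Notation.}
$H$ and $U$ are real Hilbert spaces; complex spaces are regarded as real ones. All their norms and operator norms are written $\|\cdot\|$, and $\mathcal B(U,H)$ is the space of bounded operators. Lipschitz constants on $H\times U$ refer to the norm $\|x\|+\|u\|$. We write $H_1$ for $\operatorname{dom}(A)$ with the norm $\|x\|_1:=\|x\|+\|Ax\|$. Piecewise continuous functions are taken right-continuous, and $y(t^-)$ is a left limit. The class $\KL$ has its usual meaning.

\section{Problem formulation}

Let $A$ generate a $C_0$-semigroup $\{T(t)\}_{t\ge0}$ on $H$. We study the system
\begin{equation}\label{eq:sys}
\dot x(t)=Ax(t)+f(x(t),u(t)),\qquad x(0)=x_0,
\end{equation}
together with a feedback $k:H\to U$. The following is assumed throughout.

\begin{assumption}\label{as:lip}
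The maps $f:H\times U\to H$ and $k$ are Lipschitz on bounded sets, $f(0,0)=0$ and $k(0)=0$.
\end{assumption}

Set $G(x):=f(x,k(x))$ and $N(x):=Ax+G(x)$. We call $\dot x=N(x)$ the \emph{nominal loop} and denote its mild solutions by $\phi(t,x_0)$.

An input has \emph{dwell time} $\tau>0$ if $u(t)=u_j$ on $[t_j,t_{j+1})$, where $t_0=0$ and $t_{j+1}-t_j\ge\tau$. The sequence may end with $t_{j+1}=\infty$. We look for controllers that generate such inputs and achieve
\begin{equation}\label{eq:goal}
\|x(t)\|_1+\|u(t)\|\le Me^{-\gamma t}\|x_0\|_1,\qquad t\ge0.
\end{equation}

We recall the regularity of solutions for such inputs; see \cite[Sections 4.2 and 6.1]{Paz83}. The mild solution is unique, and it exists as long as it stays bounded in $H$. Let $x_0\in H_1$. On compact parts of the first holding interval, Gronwall's inequality gives $\|x(t+h)-x(t)\|\le C\|x(h)-x_0\|=O(h)$. Hence $t\mapsto f(x(t),u_0)$ is Lipschitz, and since $H$ is a Hilbert space, it has a bounded derivative $\dot f$ almost everywhere. The variation of constants formula can therefore be differentiated, and $x$ is a classical solution on this interval.

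By induction, $x$ is continuous in $H_1$ on its interval of existence. Its right derivative $y:=Ax+f(x,u)$ is continuous between updates, and for $p\le t$
\begin{equation}\label{eq:y}
y(t)=T(t-p)y(p)+\int_p^tT(t-q)\dot f(q)\,dq+\sum_{p<t_j\le t}T(t-t_j)\big(y(t_j)-y(t_j^-)\big).
\end{equation}

For $r\in(0,\infty]$ let $\Omega_r:=\{(x,u):\|x\|\le r,\ \|u-k(x)\|\le r\}$. The controller is built from a pair of operators of the following kind.

\begin{definition}\label{def:cert}
Let $B\in\mathcal B(U,H)$, let $P\in\mathcal B(H,H)$ be self-adjoint and nonnegative, and let $\gamma>0$, $\theta\ge0$. We call $(B,P)$ a \emph{$(\gamma,\theta)$-certificate on $\Omega_r$} if
\begin{equation}\label{eq:incr}
2\ip{P(x-x')}{N(x)-N(x')}\le-\|x-x'\|^2-2\gamma\ip{P(x-x')}{x-x'}
\end{equation}
for all $x,x'\in H_1$ with $\|x\|,\|x'\|\le r$, and if the map
\[
\rho(x,u):=f(x,u)-G(x)-B(u-k(x))
\]
is $\theta$-Lipschitz on $\Omega_r$.
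\end{definition}

The operator $P$ need not be coercive. Given $B$, $P$ and $\gamma$, we call $L\ge1$ a \emph{bound on $\Omega_r$} if it majorizes $\gamma$, $\|B\|$, $\|P\|$, $\|B^*P\|$, $\sup_{t\le1}\|T(t)\|$, the Lipschitz constant of $f$ on $\Omega_r$, and that of $k$ on $\{\|x\|\le r\}$. In this case $\|G(x)\|\le2L^2\|x\|$ for $\|x\|\le r$. If moreover \eqref{eq:incr} holds, then taking $x'=0$ gives
\begin{equation}\label{eq:equiv}
\|x\|\le2L\|N(x)\|,\qquad \|Ax\|\le(1+4L^3)\|N(x)\|\qquad(x\in H_1,\ \|x\|\le r).
\end{equation}

\begin{remark}\label{rem:P}
Let $A_0$ be a bounded perturbation of $A$ whose semigroup satisfies $\|S(t)\|\le M_0e^{-\xi t}$, and let $0<\gamma<\xi$. Define
\begin{equation}\label{eq:P}
Px:=2\int_0^\infty e^{2\gamma t}S(t)^*S(t)x\,dt.
\end{equation}
Then $2\ip{Px}{A_0x}=-2\|x\|^2-2\gamma\ip{Px}{x}$ on $H_1$. Hence \eqref{eq:incr} holds on every ball on which $N-A_0$ has Lipschitz constant at most $1/(2\|P\|)$.
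\end{remark}

\section{Event-based stabilization of \eqref{eq:sys}}\label{sec:ET}

\subsection{The ET mechanism}

Fix $B$, $P$ and $\gamma$. For parameters $\eps,\sigma,c\in(0,1]$, define the corrected feedback and the waiting time by
\[
K(x):=k(x)-\eps B^*PN(x)\quad(x\in H_1),\qquad \tau:=c\eps.
\]
The controller is
\begin{equation}\label{eq:ET}
\begin{aligned}
&u(t)=u_j\ \text{ for } t\in[t_j,t_{j+1}),\qquad t_0=0,\\
&t_{j+1}=\inf\big\{t\ge t_j+\tau:\ \|u_j-K(x(t))\|\ge\sigma\eps\|N(x(t))\|\big\},
\end{aligned}
\end{equation}
with $\inf\emptyset=\infty$. The intended update is $u_j=K(x(t_j))$. To allow for actuator errors, we admit any values satisfying
\begin{equation}\label{eq:tol}
\|u_j-K(x(t_j))\|\le\tfrac12\sigma\eps\|N(x(t_j))\|.
\end{equation}
The input has dwell time $\tau$ by construction. For $x_0\in H_1$ the closed-loop solution is built interval by interval, and it can cease to exist only by becoming unbounded in $H$.

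Along a solution we use the signals
\[
y=Ax+f(x,u),\qquad z:=N(x),\qquad w:=u-k(x),\qquad s:=\frac{u-K(x)}{\eps}=\frac w\eps+B^*Pz.
\]
The signal $z$ is continuous. We call the open intervals $(t_j,t_j+\tau)$ \emph{waiting intervals}, and all other times \emph{regular}. By \eqref{eq:ET} and \eqref{eq:tol},
\begin{equation}\label{eq:s}
\begin{aligned}
&\|s(t)\|\le\sigma\|z(t)\|&&\text{at regular times},\\
&2\|s(t_j)\|\le\sigma\|z(t_j)\|\le\|s(t_j^-)\|&&\text{for } j\ge1.
\end{aligned}
\end{equation}
We measure the size of the solution by
\[
a(t):=\begin{cases}\|z(t_j)\|,& t\in(t_j,t_j+\tau),\\ \|z(t)\|,& t\text{ regular}.\end{cases}
\]

The first estimate needs no stability assumption. Its constants do not depend on $\eps$, although the update rate may be of order $1/\eps$.

\begin{prop}\label{prop:growth}
Let $L$ be a bound on $\Omega_r$. Suppose that $t'$ is regular and that $(x,u)\in\Omega_r$ on $I=[t',t'']$. There is $C_0=C_0(L)\ge1$ such that
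\begin{equation}\label{eq:apriori}
\|w\|\le C_0\eps a,\qquad \|y\|+\|z\|+\|s\|\le C_0a\qquad\text{on } I.
\end{equation}
Moreover, there are $\eps_1>0$ and $C_1\ge1$, depending only on $L$ and $c$, such that for $\eps\le\eps_1$
\begin{equation}\label{eq:growth}
a(t)\le C_1e^{C_1(t-p)}a(p),\qquad t'\le p\le t\le t''.
\end{equation}
\end{prop}

\begin{proof}
In this proof and the next, $C$ denotes constants that depend only on $L$. On $I$ we have
\begin{equation}\label{eq:lip}
\|y-z\|\le L\|w\|,\qquad \|\dot f\|\le L\|y\|,\qquad \|\dot w\|\le L\|y\|,
\end{equation}
where the derivatives are taken almost everywhere between updates. Since $\Omega_r$ is closed, the first inequality also holds for left limits in $(t',t'']$.

At regular times \eqref{eq:s} gives $\|w\|\le2L\eps\|z\|$, and \eqref{eq:apriori} follows. Now let $t\in I\cap(t_j,t_j+\tau)$. Then $t_j\in I$, because $t'$ is regular. By \eqref{eq:y} and Gronwall's inequality,
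\[
\|y(t)\|\le Le^{L^2}\|y(t_j)\|\le Ca(t).
\]
Hence $\|w(t)\|\le\|w(t_j)\|+C\tau a(t)\le C\eps a(t)$. The bounds for $z$ and $s$ follow, and \eqref{eq:apriori} is proved.

Next let $p\in I$ be regular, let $h\le1$ and $t\in I\cap[p,p+h]$, and put $m:=\max_{[p,t]}\|z\|$. Then $a\le m$ on $[p,t]$. There are at most $1+h/\tau$ updates in $(p,t]$, and at each of them
\[
\|y(t_j)-y(t_j^-)\|\le L\|w(t_j)-w(t_j^-)\|\le C\eps m.
\]
Since $\eps/\tau=1/c$, the relations \eqref{eq:y}, \eqref{eq:apriori} and \eqref{eq:lip} give
\[
m\le Ca(p)+C\,(h+\eps+h/c)\,m.
\]
Choose $h$ and $\eps_1\le h/2$ so that $C(h+\eps_1+h/c)\le\frac12$. Then $a(t)\le2Ca(p)$.

If $p\in I$ lies in a waiting interval $(t_j,t_j+\tau)$, then $a(p)=a(t_j)$ and $p-t_j\le h/2$. Thus $a(t)\le2Ca(p)$ for all $p,t\in I$ with $0\le t-p\le h/2$. Iteration yields \eqref{eq:growth}.
\end{proof}

\subsection{Dissipation and global stabilization}

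The next proposition is the core of the paper.

\begin{prop}\label{prop:decay}
For every $L\ge1$ there are $\sigma,c,\theta,\eps_2\in(0,1]$ and $C_2\ge1$, depending only on $L$, with the following property. Let $(B,P)$ be a $(\gamma,\theta)$-certificate on $\Omega_r$, let $L$ be a bound on $\Omega_r$, and let $\eps\le\eps_2$. If $t'$ is regular and $(x,u)\in\Omega_r$ on $[t',t'']$, then
\[
a(t)\le C_2e^{-\gamma(t-t')}a(t'),\qquad t\in[t',t''].
\]
\end{prop}

\begin{proof}
Define
\[
V:=\ip{Py}{y}+\eps^{-1}\|w\|^2\ge0,\qquad W(t):=e^{2\gamma t}V(t).
\]

\emph{Step 1: between updates.}
Here $\dot x=N(x)+Bw+\rho(x,u)$ with $u$ constant. Let $x_h(t):=(x(t+h)-x(t))/h$, and define $w_h$ in the same way. As long as $t$ and $t+h$ lie in $[t',t'']$ and in the same holding interval, Definition~\ref{def:cert} gives
\[
\frac{d}{dt}\ip{Px_h}{x_h}+2\gamma\ip{Px_h}{x_h}\le-(1-2L\theta)\|x_h\|^2+2\ip{B^*Px_h}{w_h}.
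\]
Multiply by $e^{2\gamma t}$, integrate, and let $h\to0^+$. Then $x_h\to y$ locally uniformly, and $w_h\to\dot w$ boundedly and almost everywhere. Add the increment of $e^{2\gamma t}\|w\|^2/\eps$ and use $\|\dot w\|\le L\|y\|$. We obtain $W(q)-W(p)\le\int_p^qe^{2\gamma t}D(t)\,dt$ whenever $t'\le p\le q\le t''$ and $(p,q]$ contains no update, where
\[
D:=-(1-2L\theta)\|y\|^2+2L\,\|B^*Py+w/\eps\|\,\|y\|+2\gamma\|w\|^2/\eps.
\]
Note that $B^*Py+w/\eps=s+B^*P(y-z)$.

By \eqref{eq:apriori}, $D\le Ca^2$ at all times. At regular times we have $\|z\|=a$, $\|y-z\|\le C\eps a$ and $\|s\|\le\sigma a$, so that
\[
D\le-\big(1-C(\sigma+\theta+\eps)\big)a^2.
\]
Fix $\sigma$ with $C\sigma\le\frac14$, and require $C(\theta+\eps_2)\le\frac14$. Then, for some $C_3=C_3(L)$,
\begin{equation}\label{eq:flow}
D+\tfrac12a^2\le\begin{cases}0&\text{at regular times},\\ C_3\,a(t_j)^2&\text{on }(t_j,t_j+\tau).\end{cases}
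\end{equation}

\emph{Step 2: at an update.}
Let $t_j\in(t',t'']$, and mark the values just before and after $t_j$ by $-$ and $+$. The jump of the input is
\[
v:=u_j-u_{j-1}=w^+-w^-=\eps(s^+-s^-).
\]
Moreover, $y^+-y^-=Bv+\Delta$ with $\|\Delta\|\le\theta\|v\|$. Therefore
\begin{align*}
V^+-V^-&=\ip{P(y^++y^-)}{Bv+\Delta}+\eps^{-1}\ip{w^++w^-}{v}\\
&=\eps\big(\|s^+\|^2-\|s^-\|^2\big)+\ip{B^*P(y^++y^--2z)}{v}+\ip{P(y^++y^-)}{\Delta}.
\end{align*}
Put $m:=\|s^-\|$. By \eqref{eq:s}, $\|s^+\|\le m/2$ and $\|z\|\le m/\sigma$. Consequently,
\[
\|v\|\le2\eps m,\qquad \|w^\pm\|\le\frac{2L\eps m}{\sigma},\qquad \|y^\pm-z\|\le\frac{2L^2\eps m}{\sigma},\qquad \|y^\pm\|\le\frac{3L^2m}{\sigma}.
\]
Require also $12L^3(\eps_2+\theta)\le\sigma/4$. Then
\begin{equation}\label{eq:jump}
V^+-V^-\le-\Big(\frac34-\frac{12L^3(\eps+\theta)}{\sigma}\Big)\eps m^2\le-\tfrac12\eps\sigma^2a(t_j)^2.
\end{equation}

\emph{Step 3: balance.}
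Fix $c$ with $cC_3e^{2L}\le\sigma^2/2$, and require $\eps_2\le\eps_1(L,c)$. By \eqref{eq:flow}, the integral of $e^{2\gamma t}(D+\frac12a^2)$ over $(t_j,t_j+\tau)\cap[t',t'']$ is at most
\[
C_3\tau e^{2\gamma(t_j+\tau)}a(t_j)^2\le\tfrac12\eps\sigma^2e^{2\gamma t_j}a(t_j)^2.
\]
For $t_j>t'$, \eqref{eq:jump} shows that $W$ has just dropped by at least this amount. The only waiting interval left over is the one that may start at $t'$. Summing up, and using $V(t')\le Ca(t')^2$, we find
\begin{equation}\label{eq:int}
W(t'')+\frac12\int_{t'}^{t''}e^{2\gamma t}a(t)^2\,dt\le Ce^{2\gamma t'}a(t')^2.
\end{equation}
For $t\le t'+1$ the claim follows from \eqref{eq:growth}. For $t\ge t'+1$, \eqref{eq:growth} gives
\[
e^{2\gamma t}a(t)^2\le C\int_{t-1}^te^{2\gamma p}a(p)^2\,dp,
\]
and the claim follows from \eqref{eq:int}, since $W\ge0$.
\end{proof}

\begin{theorem}\label{thm:global}
Let $f(x,u)=g(x)+Bu$, where $B\in\mathcal B(U,H)$ and $g$, $k$ are globally Lipschitz. Suppose that \eqref{eq:incr} holds for all $x,x'\in H_1$, with some bounded $P=P^*\ge0$ and $\gamma>0$. Then there are $\sigma,c,\eps_*\in(0,1]$ and $M$ such that, for every $\eps\le\eps_*$ and every $x_0\in H_1$, the closed loop \eqref{eq:sys}, \eqref{eq:ET}, \eqref{eq:tol} satisfies \eqref{eq:goal}. The dwell time $c\eps$ does not depend on $x_0$.
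\end{theorem}

\begin{proof}
Here $\rho=0$, and there is a bound $L$ on $\Omega_\infty$. Solutions are global. Proposition~\ref{prop:decay} with $t'=0$ gives
\[
a(t)\le C_2e^{-\gamma t}\|N(x_0)\|\le2L^2C_2e^{-\gamma t}\|x_0\|_1.
\]
Now use \eqref{eq:apriori}, \eqref{eq:equiv} and $u=k(x)+w$.
\end{proof}

In particular, systems of the type studied in \cite{KaM25} can be stabilized in $H_1$ without a compact feedback.

\begin{corollary}\label{cor:lin}
Let $B\in\mathcal B(U,H)$ and $F\in\mathcal B(H,U)$, let the semigroup of $A+BF$ be bounded by $M_0e^{-\xi t}$, and let $0<\gamma<\xi$. There is $\vartheta>0$ with the following property. Let $g$ be $\vartheta$-Lipschitz with $g(0)=0$, and let $\Phi:U\to U$ satisfy $\|\Phi(v)-v\|\le\vartheta\|v\|$ for all $v$. Then, for suitable $P,\sigma,c,\eps$, the system
\[
\dot x=Ax+g(x)+Bu,\qquad u_j=\Phi\big(K(x(t_j))\big),
\]
with $k(x)=Fx$ and the trigger \eqref{eq:ET}, satisfies \eqref{eq:goal} for all $x_0\in H_1$.
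\end{corollary}

\begin{proof}
Take $P$ from \eqref{eq:P} with $A_0=A+BF$. For $\vartheta\le\min\{1,1/(2\|P\|)\}$, Theorem~\ref{thm:global} applies with a bound $L$ that does not depend on $g$. Fix the resulting $\sigma,c,\eps$. By \eqref{eq:equiv}, $\|K(x)\|\le3L^2\|N(x)\|$. Hence \eqref{eq:tol} holds if, in addition, $\vartheta\le\sigma\eps/(6L^2)$.
\end{proof}

\subsection{Semiglobal stabilization}

We now drop the global Lipschitz condition, the affine structure and the global inequality \eqref{eq:incr}.

\begin{assumption}\label{as:stab}
The maps $f$ and $k$ are continuously Fr\'echet differentiable near the origin. The nominal loop is forward complete, and there are $\beta\in\KL$ and $M_0,\xi>0$ such that, for $t\ge0$,
\[
\|\phi(t,x_0)\|\le\beta(\|x_0\|,t)\ \text{ for all }x_0\in H,\qquad
\|\phi(t,x_0)\|\le M_0e^{-\xi t}\|x_0\|\ \text{ for small }\|x_0\|.
\]
\end{assumption}

Stability is assumed only in the norm of $H$, and input-to-state stability is not assumed. We use the following standard robustness property instead.

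\begin{prop}\label{prop:total}
Let Assumption~\ref{as:stab} hold, let $R>0$ and $r\in(0,1]$, and put $R_1:=\beta(R,0)+2$. There are $t_R,\eta>0$ with the following property. Let $x$ be a mild solution of $\dot x=N(x)+d$ on $[0,t'']$ with $\|x(0)\|\le R$, $\|x\|\le R_1$ and $\|d\|\le\eta$. Then $\|x\|\le R_1-1$ on $[0,t'']$, and $\|x(t)\|\le r$ for $t_R\le t\le t''$.
\end{prop}

\begin{proof}
Choose $0<\delta\le\min\{R,r\}$ with $\beta(\delta,0)\le r/2$, and $t_R>0$ with $\beta(R,t_R)\le\delta/2$. The map $G$ is Lipschitz on the ball of radius $R_1$. So for small $\eta$, Gronwall's inequality gives
\[
\|x(p+t)-\phi(t,x(p))\|\le\delta/2
\]
whenever $\|x(p)\|\le R$, $0\le t\le t_R$ and $p+t\le t''$. Taking $p=0$ gives $\|x\|\le R_1-1$ up to time $t_R$, and $\|x(t_R)\|\le\delta$. By induction, $\|x(nt_R)\|\le\delta$ for $n\ge1$, as long as $nt_R\le t''$. Hence $\|x(t)\|\le\beta(\delta,0)+\delta/2\le r\le R_1-1$ for $t\ge t_R$.
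\end{proof}

Let $S$ be the semigroup generated by $A_0:=A+G'(0)$. For fixed $x_0$ and small $\lambda>0$, the function $x_\lambda:=\phi(\cdot,\lambda x_0)/\lambda$ is bounded by $M_0e^{-\xi t}\|x_0\|$ and satisfies
\[
x_\lambda(t)=S(t)x_0+\int_0^tS(t-q)\,\lambda^{-1}\big(G-G'(0)\big)(\lambda x_\lambda(q))\,dq.
\]
The integral tends to zero as $\lambda\to0$. Thus $\|S(t)\|\le M_0e^{-\xi t}$, and \eqref{eq:P} defines $P$ for every $\gamma\in(0,\xi)$.

\begin{theorem}\label{thm:semi}
Let Assumptions~\ref{as:lip} and~\ref{as:stab} hold, and let $0<\gamma<\xi$. Take $B:=\partial_uf(0,0)$ and $P$ from \eqref{eq:P}. There are $\sigma,c\in(0,1]$ and, for every $R>0$, constants $\eps_R,M>0$ with the following property. If $\eps\le\eps_R$ and $\|x_0\|_1\le R$, then the solution of \eqref{eq:sys}, \eqref{eq:ET}, \eqref{eq:tol} is global, its input has dwell time $c\eps$, and \eqref{eq:goal} holds. Moreover, $\sup_{t\ge0}\|x(t)-\phi(t,x_0)\|\to0$ as $\eps\to0$, uniformly for $\|x_0\|_1\le R$.
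\end{theorem}

\begin{proof}
\emph{Local constants.}
Let $L$ be a bound on $\Omega_1$, and take $\sigma,c,\theta,\eps_2,C_2$ from Proposition~\ref{prop:decay}. The maps $G-G'(0)$ and $\rho$ are $C^1$ near the origin, and their derivatives vanish at the origin. By Remark~\ref{rem:P}, there is $r\in(0,1]$ such that $(B,P)$ is a $(\gamma,\theta)$-certificate on $\Omega_r$.

\emph{Constants depending on $R$.}
Take $R_1,t_R,\eta$ from Proposition~\ref{prop:total}, and put $R_2:=R_1+2\sup_{\|x\|\le R_1}\|k(x)\|$. Let $L'\ge L$ be a bound on $\Omega_{R_2}$, and let $C_0',C_1',\eps_1'$ be the constants of Proposition~\ref{prop:growth} for $L'$ and $c$. Set
\[
\Gamma:=C_2C_1'e^{(C_1'+\gamma)(t_R+1)},\qquad Z:=2L'^2R\,C_0'\Gamma+1.
\]
None of these constants depends on $\eps$. Choose $\eps_R\le\min\{\eps_1',\eps_2\}$ such that
\[
2L\eps_RZ\le1,\qquad L'C_0'\eps_RZ\le\min\{r,\eta\}.
\]

\emph{Continuation argument.}
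Suppose that
\begin{equation}\label{eq:boot}
\|x\|\le R_1,\qquad\|z\|\le Z\qquad\text{on }[0,t''].
\end{equation}
At every update in this interval, $\|u_j-k(x(t_j))\|\le2L\eps Z\le1$. Hence $(x,u)\in\Omega_{R_2}$ on $[0,t'']$, and Proposition~\ref{prop:growth} gives $\|w\|\le C_0'\eps Z\le r$. The state solves $\dot x=N(x)+d$ with $d:=y-z$, and $\|d\|\le L'\|w\|\le\eta$. By Proposition~\ref{prop:total}, $\|x\|\le R_1-1$ on $[0,t'']$, and $(x,u)\in\Omega_r$ from time $t_R$ on.

Up to time $t_R+1$ we use \eqref{eq:growth}. If $t''\ge t_R+1$, then $[t_R,t_R+1]$ contains a regular time $t'$, because $\tau\le1$. From $t'$ on we use Proposition~\ref{prop:decay}. Together, these estimates give
\begin{equation}\label{eq:adecay}
a(t)\le\Gamma e^{-\gamma t}\|N(x_0)\|\le2L'^2\Gamma e^{-\gamma t}\|x_0\|_1,\qquad t\in[0,t''].
\end{equation}
In particular, $\|z\|\le C_0'a\le Z-1$ on $[0,t'']$.

So both bounds in \eqref{eq:boot} improve by $1$. They hold strictly at $t=0$, and $x$ and $z$ are continuous. Hence they hold on the whole interval of existence, which is therefore $[0,\infty)$.

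\emph{Conclusion.}
By \eqref{eq:equiv}, $\|x(t)\|\le2L\|z(t)\|$ for $t\ge t_R$, so $x(t)\to0$. It follows that $\|x(t)\|\le\int_t^\infty\|y(q)\|\,dq$ for all $t\ge0$. Since $Ax=z-G(x)$ and $u=k(x)+w$, estimate \eqref{eq:goal} follows from \eqref{eq:apriori} and \eqref{eq:adecay}, with $M$ independent of $\eps$.

Finally, $\|d\|\le L'C_0'\eps Z$. By Gronwall's inequality, $x-\phi(\cdot,x_0)\to0$ as $\eps\to0$, uniformly on bounded time intervals and in $x_0$. For large times both $x$ and $\phi(\cdot,x_0)$ are uniformly small. This proves the last claim.
\end{proof}

\section{A characterization for linear systems}\label{sec:linear}

In this section we consider
\begin{equation}\label{eq:lin}
\dot x=Ax+Bu,\qquad B\in\mathcal B(U,H).
\end{equation}
For a piecewise constant input, put $u_{-1}:=0$ and $v_j:=u_j-u_{j-1}$. For $x_0\in H_1$, formula \eqref{eq:y} becomes
\begin{equation}\label{eq:ylin}
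y(t)=Ax(t)+Bu(t)=T(t)Ax_0+\sum_{t_j\le t}T(t-t_j)Bv_j.
\end{equation}

\begin{theorem}\label{thm:iff}
For \eqref{eq:lin} and every $\gamma_0\ge0$, the following statements are equivalent.
\begin{enumerate}
\item[(i)] For some $F\in\mathcal B(H,U)$, the semigroup of $A+BF$ has growth bound less than $-\gamma_0$.
\item[(ii)] Some controller \eqref{eq:ET} with a bounded linear $k$ and $u_j=K(x(t_j))$ achieves \eqref{eq:goal} on all of $H_1$, with some $\gamma>\gamma_0$.
\item[(iii)] There are $\tau,M>0$ and $\gamma>\gamma_0$ such that every $x_0\in H_1$ admits an input with dwell time $\tau$ for which \eqref{eq:goal} holds.
\end{enumerate}
\end{theorem}

In (iii), the update times and the input values may depend on $x_0$ in an arbitrary way.

\begin{proof}
Corollary~\ref{cor:lin} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is clear. Assume (iii), fix $\alpha\in(\gamma_0,\gamma)$, and put $T_\alpha(t):=e^{\alpha t}T(t)$.

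We use the following fact from linear quadratic theory \cite[Chapter 9]{CuZ20}. If every initial state admits an input in $L^2(0,\infty;U)$ whose trajectory lies in $L^2(0,\infty;H)$, then the system is exponentially stabilizable by a bounded feedback. It suffices to check this condition for $(A+\alpha,B)$. Below, functions and measures vanish on $(-\infty,0)$, and $*$ denotes convolution.

\emph{Step 1: controls that are measures.}
Fix a real $\lambda$ in the resolvent set of $A$. Given $h\in H$, apply (iii) to the initial state $(\lambda-A)^{-1}h$, and define
\[
p_h(t):=e^{\alpha t}\big(\lambda x(t)-y(t)\big),\qquad
\mu_h:=e^{\alpha t}\Big(\lambda u(t)\,dt-\sum_jv_j\delta_{t_j}\Big).
\]
By \eqref{eq:ylin}, \eqref{eq:goal} and $t_j\ge j\tau$,
\begin{equation}\label{eq:measure}
p_h=T_\alpha h+T_\alpha*B\mu_h,\qquad \|p_h\|_{L^1}+\|\mu_h\|_{\mathrm{TV}}\le C\|h\|,
\end{equation}
where $\|\cdot\|_{\mathrm{TV}}$ is the total variation. Treating real and imaginary parts separately, we obtain such pairs for all $h$ in the complexification of $H$.

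\emph{Step 2: from measures to $L^2$.}
Fix $x_0\in H$ and a real function $\chi\in C_c^\infty(0,1)$ with $\int\chi^2=1$. Expand in $L^2(0,1;H)$:
\[
\chi(t)T_\alpha(t)x_0=\sum_{n\in\mathbb Z}e^{2\pi int}h_n,\qquad \sum_n\|h_n\|^2<\infty.
\]
Put $\chi_n(t):=\chi(t)e^{2\pi int}$. The Fourier transform of $\chi_n*\mu_{h_n}$ has norm at most $C|\hat\chi(\omega-2\pi n)|\,\|h_n\|$. Also, $\sum_n|\hat\chi(\omega-2\pi n)|$ is bounded in $\omega$. For every finite set $J\subset\mathbb Z$, Plancherel's theorem and the Cauchy--Schwarz inequality therefore give
\[
\Big\|\sum_{n\in J}\chi_n*\mu_{h_n}\Big\|_{L^2}^2
\le C'\int_\R\sum_{n\in J}|\hat\chi(\omega-2\pi n)|\,\|h_n\|^2\,d\omega
=C''\sum_{n\in J}\|h_n\|^2.
\]
The same bound holds with $p_{h_n}$ in place of $\mu_{h_n}$. Hence the series
\[
\tilde u:=\sum_n\chi_n*\mu_{h_n},\qquad \tilde x:=\sum_n\chi_n*p_{h_n}
\]
converge in $L^2(0,\infty)$.

Convolve the identity in \eqref{eq:measure} for $h=h_n$ with $\chi_n$, and sum over $n$. Since $\sum_n\chi_nh_n=\chi^2T_\alpha x_0$ in $L^2$, we get, for almost all $t$,
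\[
\tilde x(t)=\Big(\int_0^t\chi(q)^2\,dq\Big)T_\alpha(t)x_0+(T_\alpha*B\tilde u)(t).
\]
For $t\ge1$, the right-hand side is the trajectory of $(A+\alpha,B)$ with initial state $x_0$ and input $\tilde u$. This trajectory is thus in $L^2$. Taking real parts completes the proof.
\end{proof}

For conservative systems the dwell time need not be small.

\begin{prop}\label{prop:any}
Let $A$ be skew-adjoint and boundedly invertible. Let \eqref{eq:lin} be exactly controllable, that is, let
\[
\int_0^{\ell}\|B^*T(t)y\|^2\,dt\ge\kappa\|y\|^2,\qquad y\in H,
\]
for some $\ell,\kappa>0$. Then for every $\tau>0$ there is an ET controller with dwell time $\tau$ that achieves \eqref{eq:goal} on all of $H_1$, for some $M,\gamma>0$.
\end{prop}

\begin{proof}
The group $T$ is unitary, and $\|\int_0^tT(q)y\,dq\|\le2\|A^{-1}\|\|y\|$. So we can fix $n\in\N$ with $n\ell>1$ such that, for all $y\in H$ and $u\in U$,
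\begin{equation}\label{eq:obs}
\int_0^{n\ell}\|B^*T(t)y+u\|^2\,dt\ge n\kappa\|y\|^2+n\ell\|u\|^2-4\|B\|\|A^{-1}\|\|y\|\|u\|\ge\|y\|^2+\|u\|^2.
\end{equation}
Along a solution, put $y=Ax+Bu$, $E:=\|y\|^2+\|u\|^2$ and $\tilde s:=B^*y+u$. Let $\nu:=(1+\|B\|^2)^{-1}$, and use the controller
\[
u_0=0,\qquad t_{j+1}=\inf\Big\{t\ge t_j+\tau:\ \|\tilde s(t)\|^2\ge\frac{E(t)}{n\ell}\Big\},\qquad u_{j+1}=u_j-\nu\,\tilde s(t_{j+1}^-).
\]
In the infimum, the signals are those obtained by holding $u_j$.

Between updates $E$ is constant, and \eqref{eq:obs} implies $t_{j+1}\le t_j+\tau+n\ell$. An update with jump $v=-\nu\tilde s$ changes $E$ by
\[
2\ip{\tilde s}{v}+\|Bv\|^2+\|v\|^2\le-\nu\|\tilde s\|^2\le-\frac{\nu}{n\ell}E.
\]
Hence $E$ decays exponentially from $E(0)=\|Ax_0\|^2$. Since $E$ is equivalent to $\|x\|_1^2+\|u\|^2$, this proves \eqref{eq:goal}.
\end{proof}

\section{Examples}\label{sec:ex}

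\subsection{The cubic wave equation}

On a smooth bounded domain $\mathcal O\subset\R^3$, consider
\begin{equation}\label{eq:cubic}
q_{tt}=\Delta q-q^3+bu,\qquad q|_{\partial\mathcal O}=0.
\end{equation}
Here $b$ is the indicator function of an open set satisfying the geometric control condition. Let $x=(q,q_t)$, $H=H_0^1(\mathcal O)\times L^2(\mathcal O)$ and $U=L^2(\mathcal O)$, so that $H_1=(H^2\cap H^1_0)\times H_0^1$.

\begin{corollary}
For every $R>0$, a controller \eqref{eq:ET} with a positive dwell time achieves \eqref{eq:goal} for all solutions of \eqref{eq:cubic} with $\|x_0\|_1\le R$.
\end{corollary}

\begin{proof}
Since $H_0^1\subset L^6$, the map $f(x,u)=(0,-q^3+bu)$ is a continuous polynomial on $H\times U$. Take $k(x)=-bq_t$. The energy $\frac12\|x\|^2+\frac14\|q\|_{L^4}^4$ of the nominal loop is nonincreasing. By \cite[Theorem 1.1]{JoL13}, for initial states in a bounded subset of $H$, it is at most $Ce^{-\lambda t}$ times its initial value, with $C,\lambda>0$ depending only on the subset. This gives Assumption~\ref{as:stab}, and Theorem~\ref{thm:semi} applies.
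\end{proof}

\subsection{The string}

Consider
\begin{equation}\label{eq:string}
q_{tt}=q_{\zeta\zeta}+b(\zeta)u(t,\zeta),\quad\zeta\in(0,\pi),\qquad q(t,0)=q(t,\pi)=0.
\end{equation}
Here $b$ is the indicator function of a nonempty open subinterval, possibly all of $(0,\pi)$. Let $U=L^2(0,\pi)$, and let $H=H_0^1(0,\pi)\times L^2(0,\pi)$ carry the energy norm. This is a system \eqref{eq:lin} with $A$ skew-adjoint and boundedly invertible, and with $Bu=(0,bu)$.

We say that an input \emph{settles} $x_0\in H$ if $\|u(t)\|$ decays exponentially and $\|x(t)\|\to0$.

\begin{theorem}\label{thm:string}
The following statements hold for \eqref{eq:string}.
\begin{enumerate}
\item[(a)] For every $\tau>0$, some ET controller with dwell time $\tau$ achieves \eqref{eq:goal} on all of $H_1$.
\item[(b)] A state $x_0\in H$ can be settled by an input with a dwell time if and only if $x_0\in H_1$.
\item[(c)] Fix any sequence $0=t_0<t_1<\dots$ tending to infinity, and admit only inputs that are constant on each $[t_j,t_{j+1})$. Then there is no $\beta\in\KL$ such that every $x_0\in H_1$ has an admitted input with
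\[
\|x(t)\|_1+\|u(t)\|\le\beta(\|x_0\|_1,t),\qquad t\ge0.
\]
If the sequence has a dwell time, the states that can be settled by admitted inputs form a meagre subset of $H_1$.
\item[(d)] Let $\tau,L,M,\gamma>0$. No controller with dwell time $\tau$ and $\|u_j\|\le L\|x(t_j)\|$ achieves even the weaker estimate $\|x(t)\|\le Me^{-\gamma t}\|x_0\|_1$ for all $x_0\in H_1$, whatever its triggering rule.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $e_n(\zeta):=\sqrt{2/\pi}\,\sin n\zeta$ and $\psi_n:=(e_n/n,0)$ for $n\ge1$. Then $\|\psi_n\|=1$, $\|A\psi_n\|=n$, $\|A^{-1}\psi_n\|=1/n$, and
\begin{equation}\label{eq:mode}
B^*T(t)\psi_n=-\sin(nt)\,be_n.
\end{equation}

(a) Parseval's identity in $t$ gives $\int_0^{2\pi}\|B^*T(t)y\|^2\,dt\ge\pi\inf_n\|be_n\|^2\,\|y\|^2$, and the infimum is positive. Apply Proposition~\ref{prop:any}.

(b) Sufficiency follows from (a). For necessity, note that $x+A^{-1}Bu$ evolves by $T$ between updates. Hence, for every $x_0\in H$,
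\[
T(-t)\big(x(t)+A^{-1}Bu(t)\big)=x_0+A^{-1}\sum_{t_j\le t}T(-t_j)Bv_j.
\]
If $u$ has a dwell time and settles $x_0$, then $\sum_j\|v_j\|<\infty$ and the left-hand side tends to zero. So $x_0\in H_1$, and
\begin{equation}\label{eq:series}
Ax_0=-\sum_jT(-t_j)Bv_j.
\end{equation}

(c) Suppose that $\beta$ exists. Take $x_0=A^{-1}\psi_n$, for which $\|x_0\|_1\le2$, and pair \eqref{eq:ylin} with $T(t)\psi_n$. By \eqref{eq:mode},
\[
1\le\beta(2,t)+2\beta(2,0)\sum_{t_j\le t}|\sin nt_j|\qquad\text{for all } t\ge0,\ n\ge1.
\]
Fix $t$ with $\beta(2,t)\le\frac12$. The sum is finite, and by Dirichlet's theorem on simultaneous approximation its infimum over $n$ is zero. This is a contradiction.

Now let the sequence have a dwell time. If $x_0$ can be settled, then by \eqref{eq:series}, $Ax_0$ belongs to one of the sets
\[
\mathcal E_m:=\Big\{\sum_jT(-t_j)Bv_j:\ \|v_j\|\le me^{-t_j/m}\text{ for all } j\Big\},\qquad m=1,2,\dots
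\]
For $h\in\mathcal E_m$ we have $|\ip{h}{\psi_n}|\le m\sum_je^{-t_j/m}|\sin nt_j|$. The weights are summable, so by Dirichlet's theorem the infimum of the right-hand side over $n$ is zero. Thus the closure of $\mathcal E_m$ contains no ball of $H$. Since $A:H_1\to H$ is an isomorphism, the claim follows.

(d) Suppose that such a controller exists, and take $x_0=\psi_n$. The bound on $u_j$ gives $\|x(t_j)\|\le e^{Lt_j}$, and the assumed decay gives $\|x(t_j)\|\le2Mne^{-\gamma t_j}$. Choose $\alpha\in(0,1)$ with $\alpha L<(1-\alpha)\gamma$. Multiply the powers $\alpha$ and $1-\alpha$ of these two bounds, and use $t_j\ge j\tau$. This gives $\sum_j\|u_j\|\le Cn^{1-\alpha}$, with $C$ independent of $n$. By \eqref{eq:mode},
\[
\ip{x(t)}{T(t)\psi_n}=1-\int_0^t\sin(np)\,\ip{u(p)}{be_n}\,dp\ge1-\frac2n\sum_j\|u_j\|\ge1-2Cn^{-\alpha}.
\]
For large $n$, the state does not tend to zero, which is a contradiction.
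\end{proof}

\begin{remark}
Parts (b)--(d) explain the three features of our results: initial states in $H_1$, update times that depend on the state, and a feedback $K$ that is unbounded on $H$. Part (c) also excludes periodic ET control, where events are confined to a fixed grid. There is no conflict with the obstructions in \cite{LRT03,BBE26}, which concern the sampling of a bounded feedback on $H$.
\end{remark}

\end{document}
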